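\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\def\mb{\mathbf}
\def\mbb{\mathbb}
\def\mc{\mathcal}

\begin{document}
\title{\huge \bf A short convergence proof for distributed SVM\\
over dynamic balanced directed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the continuous-time gradient-tracking dynamics
that Doostmohammadian, Aghasi, Charalambous, and Khan proposed for training
a Support-Vector-Machine (SVM) over switching weight-balanced digraphs. We
replace their matrix perturbation analysis by one elementary inequality: a
weighted sum of the squared disagreement and the squared norm of the
tracking variable never increases. This gives exponential convergence under
arbitrary switching, for every stepsize they allow. We also show that their
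initialization needs a correction, and we prove convergence to the optimal
classifier from exactly those initial states for which it is true.
\end{abstract}

\section{Introduction}\label{sec_intro}
Learning from data spread over a network is a recurring problem in control
and signal processing. In distributed SVM (D-SVM), each agent holds part of
a labeled dataset, and the agents must agree on the classifier of the whole
dataset without exchanging samples. Gradient
tracking~\cite{next,diging,quli} is a standard tool for such problems: each
agent descends along a running estimate of the average gradient.
Doostmohammadian \emph{et al.}~\cite{dsvm} proposed a continuous-time (CT)
version for D-SVM over switching weight-balanced digraphs. Their main
result, \cite[Theorem~2]{dsvm}, asserts convergence to the optimal
classifier for all stepsizes below an explicit bound.

The analysis in~\cite{dsvm} freezes time, differentiates a multiple
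eigenvalue of the system matrix with respect to the stepsize, controls the
other eigenvalues by the optimal matching distance, and ends with LaSalle's
principle. Refs.~\cite{nonideal,discretized} also take the perturbation
route. Frozen eigenvalues, however, do not decide the stability of a
time-varying system, and the inequality that bridges this gap
in~\cite{dsvm} fails (Section~\ref{sec_ex}). The closest Lyapunov analysis
is that of Carnevale \emph{et al.}~\cite{carnevale}, who treat CT gradient
tracking with strongly convex costs on a fixed undirected graph, through a
sequence of coordinate changes. A CT variant for directed networks is
studied in~\cite{dhullipalla}. Kia \emph{et al.}~\cite{kia} handle switching
balanced digraphs by a common Lyapunov function, for a different algorithm
and strongly convex costs. The SVM cost is not strongly convex, since its
offset is not regularized. For discrete-time tracking over time-varying
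graphs, see~\cite{diging} and the recent Lyapunov analysis
in~\cite{alghunaim}.

In this paper, we prove the theorem in the original coordinates, with a
two-term Lyapunov function that does not involve the optimizer. Two uses of
Young's inequality bound its derivative. No perturbation theory, invariance
principle, or strong convexity is needed, and the eigenvalue theorem
of~\cite{dsvm} follows from the same bound. The only outside result we
invoke is the matrix-tree theorem, which serves to check that our stepsize
condition includes that of~\cite{dsvm}. One change to the statement is
unavoidable. The argument of~\cite{dsvm} relies on the trackers summing to
the sum of the local gradients, which the zero initialization prescribed
there does not ensure. We show that this identity is necessary and
sufficient for convergence to the optimum, and we find the limit under the
zero initialization as well.

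Several ingredients are borrowed. The squared disagreement is the common
Lyapunov function of Olfati-Saber and Murray~\cite{olfati}. Measuring a
velocity in place of a position is the idea of Krasovskii's
method~\cite{slotine}; see also~\cite{rahili}, which uses the gradient sum
in this way. Viewing the network average as an inexact gradient descent is
standard~\cite{quli}. Our contribution is the inequality of
Lemma~\ref{lem_key} and the short proof built on it.

The paper is organized as follows. Section~\ref{sec_pre} collects the graph
estimates and Section~\ref{sec_prob} states the problem.
Section~\ref{sec_dyn} gives the dynamics and their conserved quantity, and
Section~\ref{sec_conv} proves convergence. Section~\ref{sec_ex} examines the
zero initialization, and Section~\ref{sec_con} concludes.

\section{Preliminaries on Algebraic Graph Theory}\label{sec_pre}
Consider $n\geq2$ agents and nonnegative weights $W=\{w_{ij}\}$, where
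$w_{ij}>0$ means a link from $j$ to $i$. Self-loops play no role, so we take
$w_{ii}=0$. The Laplacian is $\overline W=W-\mathrm{diag}(W\mb 1_n)$. A
\emph{WB-digraph} is a strongly connected digraph with
$W\mb 1_n=W^\top\mb 1_n$. For such a graph, $\lambda(W)$ denotes the second
smallest eigenvalue of $-\frac12(\overline W+\overline W^\top)$. On stacked
vectors $\mb v=[\mb v_1;\dots;\mb v_n]$, $\mb v_i\in\mbb R^m$, we use the
Euclidean norm and the matrices
\[
L_W=-\overline W\otimes I_m,\qquad
P=(I_n-\tfrac1n\mb 1_n\mb 1_n^\top)\otimes I_m .
\]
The orthogonal projection $P$ subtracts the average from each block.

\begin{lem}\label{lem_graph}
For a WB-digraph with row sums less than $1$, we have $PL_W=L_WP=L_W$,
$\lambda(W)>0$, and
\[
\lambda(W)\|P\mb v\|^2\leq \mb v^\top L_W\mb v,\qquad
\|L_W\mb v\|^2\leq 2\,\mb v^\top L_W\mb v .
\]
\end{lem}
\begin{proof}
The rows and columns of $\overline W$ sum to zero. This gives the first
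claim and the identity
\[
2\,\mb v^\top L_W\mb v=\sum_{i,j}w_{ij}\|\mb v_i-\mb v_j\|^2 .
\]
By connectivity, this form vanishes exactly when $P\mb v=\mb 0$, which gives
$\lambda(W)>0$ and the first inequality. For the second, sum over $i$ the
Cauchy--Schwarz bound
$\|\sum_jw_{ij}(\mb v_i-\mb v_j)\|^2\leq\sum_jw_{ij}\|\mb v_i-\mb v_j\|^2$.
\end{proof}

By Lemma~\ref{lem_graph}, $\|L_W\|\leq2$, and the $n-1$ eigenvalues of
$-\overline W$ on $\mb 1_n^\perp$ have real parts in $(0,2]$. Let $\rho(W)$
be the least of these real parts. The next lemma is needed only because the
stepsize bound of~\cite{dsvm} is written in terms of $\rho$.

\begin{lem}\label{lem_tree}
In the setting of Lemma~\ref{lem_graph}, we have
$\lambda(W)\geq(\rho(W)/4)^{n-1}$.
\end{lem}
\begin{proof}
Let $\tau(W)$ be the product of the eigenvalues of $-\overline W$, with one
zero omitted. The matrix-tree theorem~\cite{tutte} states that $\tau(W)$ is
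the sum, over all spanning trees directed away from a root, of the product
of the link weights. Hence $\tau$ is nonnegative and nondecreasing in each
weight. By balance, $W+W^\top$ has Laplacian
$\overline W+\overline W^\top$, whose norm is at most $4$. Therefore
\[
2\lambda(W)\,4^{n-2}\geq\tau(W+W^\top)\geq\tau(W)\geq\rho(W)^{n-1},
\]
and the claim follows.
\end{proof}

\section{Problem Statement}\label{sec_prob}
Agent $i$ holds $N_i\geq1$ samples with features
$\phi(\boldsymbol\chi^i_j)\in\mbb R^{m-1}$, $m\geq2$, and labels
$l^i_j\in\{-1,1\}$. A classifier is a vector
$\mb u=[\boldsymbol\omega;\nu]\in\mbb R^m$, with normal $\boldsymbol\omega$
and offset $\nu$. With $\boldsymbol\psi_{ij}=[\phi(\boldsymbol\chi^i_j);1]$,
the local costs of~\cite{dsvm} are
\[
f_i(\mb u)=\boldsymbol\omega^\top\boldsymbol\omega
+C\sum_{j=1}^{N_i}h(1-l^i_j\boldsymbol\psi_{ij}^\top\mb u),
\]
where $h(z)=\frac1\mu\log(1+e^{\mu z})$ and $C,\mu>0$. The D-SVM problem is
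\begin{equation}\label{eq_prob}
\min_{\mb x\in\mbb R^{nm}}\ \sum_{i=1}^nf_i(\mb x_i)
\quad\text{subject to}\quad \mb x_1=\dots=\mb x_n .
\end{equation}
As in~\cite{dsvm}, we suppose that it has a solution
$\mb x^*=\mb 1_n\otimes\mb u^*$, so that $\sum_i\nabla f_i(\mb u^*)=\mb 0$.

\begin{lem}\label{lem_cost}
There is a constant $\ell$ such that
$0\prec\nabla^2f_i(\mb u)\preceq\ell I_m$ for all $i$ and $\mb u$.
\end{lem}
\begin{proof}
The Hessian is
\begin{equation}\label{eq_hess}
\mathrm{diag}(2I_{m-1},0)
+C\sum_jh''(1-l^i_j\boldsymbol\psi_{ij}^\top\mb u)\,
\boldsymbol\psi_{ij}\boldsymbol\psi_{ij}^\top,
\end{equation}
with $0<h''\leq\mu/4$. The kernel of the first term is the last coordinate
axis, on which the second term is positive.
\end{proof}

We will also use that a strictly convex function on $\mbb R^m$ with a
minimizer is \emph{coercive}, i.e., tends to $+\infty$ at infinity. Indeed,
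it exceeds its minimum by a fixed amount on the unit sphere around the
minimizer, so by convexity it grows at least linearly outside that sphere.

\section{The Algorithm:\\ Dynamics and Auxiliary Results}\label{sec_dyn}
Agent $i$ keeps an estimate $\mb x_i\in\mbb R^m$ and a tracker
$\mb y_i\in\mbb R^m$. For a stepsize $\alpha>0$ and weights $W$ and
$A=\{a_{ij}\}$, the algorithm of~\cite{dsvm} is
\begin{align*}
\dot{\mb x}_i&=-\sum_jw_{ij}(\mb x_i-\mb x_j)-\alpha\mb y_i,\\
\dot{\mb y}_i&=-\sum_ja_{ij}(\mb y_i-\mb y_j)
+\frac{d}{dt}\nabla f_i(\mb x_i).
\end{align*}
With $H=\mathrm{blockdiag}[\nabla^2f_i(\mb x_i)]$, this reads
\begin{equation}\label{eq_dyn}
\begin{pmatrix}\dot{\mb x}\\ \dot{\mb y}\end{pmatrix}
=M\begin{pmatrix}\mb x\\ \mb y\end{pmatrix},\quad
M=-\begin{pmatrix}L_W&\alpha I\\ HL_W&L_A+\alpha H\end{pmatrix}.
\end{equation}

\begin{ass}\label{ass_W}
The weights $W(t)$ and $A(t)$ are piecewise continuous. At each time they
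define WB-digraphs and have row sums less than $1$.
\end{ass}

No dwell time is required. Since $M$ is bounded and smooth in $\mb x$,
solutions are unique and exist for all $t\geq0$. They are continuous, and
derivatives below are taken between switching instants. Write
$\overline{\mb x}=\frac1n\sum_i\mb x_i$ and $\mb s=\sum_i\mb y_i$.

\begin{lem}\label{lem_cons}
Under Assumption~\ref{ass_W}, we have
$\dot{\overline{\mb x}}=-\frac\alpha n\mb s$, and the following vector is
constant in time:
\begin{equation}\label{eq_b}
\mb b=\sum_{i=1}^n\nabla f_i(\mb x_i)-\mb s .
\end{equation}
\end{lem}
\begin{proof}
Sum each update over $i$. The consensus terms cancel by balance.
\end{proof}

Since~\eqref{eq_b} vanishes at $[\mb x^*;\mb 0]$, convergence to that point
requires $\mb b=\mb 0$, that is,
\begin{equation}\label{eq_init}
\sum_{i=1}^n\mb y_i(0)=\sum_{i=1}^n\nabla f_i(\mb x_i(0)).
\end{equation}
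This is the tracking identity \cite[Eq.~(10)]{dsvm} at $t=0$. The usual
local choice $\mb y_i(0)=\nabla f_i(\mb x_i(0))$ of~\cite{diging,quli}
satisfies it for every $\mb x(0)$.

\section{Proof of Convergence}\label{sec_conv}
Our stepsize condition is that, for some constants $\gamma,\lambda>0$ and
all $t\geq0$,
\begin{equation}\label{eq_step}
H\preceq\gamma I,\quad \min\{\lambda(W),\lambda(A)\}\geq\lambda,
\quad \alpha\gamma<\lambda^2 .
\end{equation}
One may take $\gamma=\ell$, but $H$ needs to be bounded by $\gamma$ only
along the solution considered. Everything rests on the following lemma.

\begin{lem}\label{lem_key}
Let Assumption~\ref{ass_W} and~\eqref{eq_step} hold, where $H(t)$
in~\eqref{eq_dyn} may be any symmetric positive semidefinite matrix. Then
\[
V=2\gamma\|P\mb x\|^2+\alpha\|\mb y\|^2
\]
satisfies, with $\kappa=\lambda-\alpha\gamma/\lambda>0$,
\begin{equation}\label{eq_key}
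\dot V\leq-2\gamma\kappa\|P\mb x\|^2-\alpha^2\mb y^\top H\mb y .
\end{equation}
\end{lem}
\begin{proof}
From~\eqref{eq_dyn} and $PL_W=L_W$,
\begin{align*}
\dot V={}&-4\gamma\,\mb x^\top L_W\mb x-2\alpha\,\mb y^\top L_A\mb y
-2\alpha^2\mb y^\top H\mb y\\
&-2\alpha\,\mb y^\top HL_W\mb x-4\alpha\gamma\,(P\mb x)^\top P\mb y .
\end{align*}
Young's inequality and Lemma~\ref{lem_graph} bound the two cross terms:
\begin{align*}
-2\alpha\,\mb y^\top HL_W\mb x
&\leq\alpha^2\mb y^\top H\mb y+(L_W\mb x)^\top HL_W\mb x\\
&\leq\alpha^2\mb y^\top H\mb y+2\gamma\,\mb x^\top L_W\mb x,\\
-4\alpha\gamma\,(P\mb x)^\top P\mb y
&\leq2\alpha\lambda\|P\mb y\|^2
+\tfrac{2\alpha\gamma^2}{\lambda}\|P\mb x\|^2\\
&\leq2\alpha\,\mb y^\top L_A\mb y
+\tfrac{2\alpha\gamma^2}{\lambda}\|P\mb x\|^2 .
\end{align*}
Substituting, and using $\mb x^\top L_W\mb x\geq\lambda\|P\mb x\|^2$,
gives~\eqref{eq_key}.
\end{proof}

In particular, if $H\succeq\eta I$ for a constant $\eta>0$, then
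\begin{equation}\label{eq_exp}
\dot V\leq-\min\{\kappa,\alpha\eta\}\,V .
\end{equation}
This already gives the eigenvalue theorem \cite[Theorem~1]{dsvm}, which we
record although the convergence proof does not use it.

\begin{thm}\label{thm_eig}
Let Assumption~\ref{ass_W} hold and fix a time at which~\eqref{eq_step}
holds, as it does for all sufficiently small $\alpha$. Then zero is an
eigenvalue of $M$ of algebraic multiplicity $m$, and all other eigenvalues
have negative real parts.
\end{thm}
\begin{proof}
Freeze $W$, $A$, and $H\succ0$. The form $V$ vanishes exactly on the
$m$-dimensional space
$\mc N=\{[\mb 1_n\otimes\mb u;\mb 0]:\mb u\in\mbb R^m\}$, which $M$
annihilates. So $\sqrt V$ is a norm on $\mbb R^{2nm}/\mc N$, and
by~\eqref{eq_exp} it decays exponentially under the flow of $M$. The map
induced by $M$ on this quotient is therefore Hurwitz.
\end{proof}

Next, we check that~\eqref{eq_step} covers every stepsize allowed
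in~\cite{dsvm}. Let $\gamma_t=\|H(t)\|_\infty$ be the largest absolute row
sum of $H(t)$, and let $\rho_t=\min\{\rho(W(t)),\rho(A(t))\}$, which is
called $\lambda_{\min}$ there. By~\eqref{eq_hess}, $\gamma_t\geq2$. The
hypothesis $\alpha<\overline\alpha$ of \cite[Lemma~7]{dsvm} thus falls in
its case $\gamma_t\geq1$, where it reads
\begin{equation}\label{eq_old}
4(4+4\gamma_t+\alpha\gamma_t)^{1-\frac1{nm}}
(\alpha\gamma_t)^{\frac1{nm}}<\rho_t .
\end{equation}

\begin{lem}\label{lem_step}
Under Assumption~\ref{ass_W}, if~\eqref{eq_old} holds for all $t\geq0$, then
so does~\eqref{eq_step}.
\end{lem}
\begin{proof}
Put $\beta=\alpha^{1/(nm)}$. From~\eqref{eq_old},
$4\beta\gamma_t<\rho_t\leq2$. Hence $\beta<1$, $\gamma_t<1/\beta$, and
$\rho_t/4>\beta$. Since $H\preceq\gamma_tI$, we may take $\gamma=1/\beta$,
and by Lemma~\ref{lem_tree} we may take $\lambda=\beta^{n-1}$. As $m\geq2$,
we get $\alpha\gamma=\beta^{nm-1}<\beta^{2n-2}=\lambda^2$.
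\end{proof}

\begin{thm}\label{thm_main}
Let Assumption~\ref{ass_W} hold, and let either~\eqref{eq_step} or the
bound~\eqref{eq_old} hold for all $t\geq0$. From every initial state
satisfying~\eqref{eq_init}, the solution of~\eqref{eq_dyn} converges
exponentially to $[\mb x^*;\mb 0]$, where $\mb x^*$ solves~\eqref{eq_prob}.
More generally, from any initial state for which
\[
f_{\mb b}(\mb u)=\sum_{i=1}^nf_i(\mb u)-\mb b^\top\mb u
\]
has a minimizer $\mb u_{\mb b}$, it converges exponentially to
$[\mb 1_n\otimes\mb u_{\mb b};\mb 0]$.
\end{thm}
\begin{proof}
The first claim is the case $\mb b=\mb 0$ of the second. By
Lemma~\ref{lem_step} we may assume~\eqref{eq_step}. Then~\eqref{eq_key}
shows that $P\mb x$ is bounded and that $\int_0^\infty\|P\mb x\|^2dt<\infty$.

Let $\mb g=\nabla f_{\mb b}(\overline{\mb x})$. By~\eqref{eq_b},
$\mb g-\mb s=\sum_i(\nabla f_i(\overline{\mb x})-\nabla f_i(\mb x_i))$, so
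Lemmas~\ref{lem_cost} and~\ref{lem_cons} give
\[
\frac d{dt}f_{\mb b}(\overline{\mb x})=-\frac\alpha n\mb g^\top\mb s
\leq\frac\alpha{4n}\|\mb g-\mb s\|^2
\leq\frac{\alpha\ell^2}4\|P\mb x\|^2 .
\]
Thus $f_{\mb b}(\overline{\mb x})$ is bounded above. As $f_{\mb b}$ is
coercive, $\overline{\mb x}$ is bounded, and hence so is $\mb x$.

The Hessians are continuous and positive definite, so $H\succeq\eta I$ along
the solution for some $\eta>0$. By~\eqref{eq_exp}, $P\mb x$ and $\mb y$
decay exponentially, and so does $\dot{\mb x}=-L_WP\mb x-\alpha\mb y$.
Therefore $\mb x$ converges exponentially to a point $\mb 1_n\otimes\mb u$.
Letting $t\to\infty$ in~\eqref{eq_b} gives
$\nabla f_{\mb b}(\mb u)=\mb 0$, i.e., $\mb u=\mb u_{\mb b}$.
\end{proof}

\begin{rem}
The rate is at least $\frac12\min\{\kappa,\alpha\eta\}$, where $\eta$ may
depend on the initial state. Under~\eqref{eq_step}, the proof applies to all
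twice continuously differentiable costs with the Hessian bounds of
Lemma~\ref{lem_cost}. The restriction of~\cite{dsvm} to initial estimates
that are not in consensus is not needed.
\end{rem}

\section{Example: The Zero Initialization}\label{sec_ex}
Take $\mb y(0)=\mb 0$, as prescribed in \cite[Lemma~4]{dsvm}. Then
$\mb b=\sum_i\nabla f_i(\mb x_i(0))$ and
\[
f_{\mb b}(\mb u)=\sum_{i=1}^n
\big(f_i(\mb u)-\nabla f_i(\mb x_i(0))^\top\mb u\big).
\]
The $i$th summand is strictly convex with minimizer $\mb x_i(0)$, hence
coercive. So $f_{\mb b}$ has a minimizer and Theorem~\ref{thm_main} applies.
The agents agree on the unique $\mb u$ with
\[
\sum_{i=1}^n\nabla f_i(\mb u)=\sum_{i=1}^n\nabla f_i(\mb x_i(0)),
\]
which is optimal if and only if the right-hand side vanishes. For instance,
start agents $2,\dots,n$ at $\mb u^*$ and agent $1$ anywhere else. This state
is admissible in~\cite{dsvm}, yet
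$\mb b=\nabla f_1(\mb x_1(0))-\nabla f_1(\mb u^*)\neq\mb 0$ by strict
convexity. The correction~\eqref{eq_init} is therefore needed for every
dataset.

The Lyapunov function also had to change. The proof in~\cite{dsvm} uses
$\frac12\|\boldsymbol\delta\|^2$ with
$\boldsymbol\delta=[\mb x-\mb x^*;\mb y]$, and infers
$\boldsymbol\delta^\top M\boldsymbol\delta<0$ from the eigenvalues of $M$
\cite[Eq.~(24)]{dsvm}. But for
$\boldsymbol\delta=[\mb 1_n\otimes\mb u;-\varepsilon\mb 1_n\otimes\mb u]$
with $\mb u\neq\mb 0$ and $0<\varepsilon<1/\ell$,
\[
\boldsymbol\delta^\top M\boldsymbol\delta
\geq\alpha\varepsilon n(1-\varepsilon\ell)\|\mb u\|^2>0 .
\]
The positive term couples the averages of $\mb x-\mb x^*$ and $\mb y$.
Replacing $\mb x-\mb x^*$ by $P\mb x$, as $V$ does, removes it.

\section{Conclusion and Future Research}\label{sec_con}
A single Lyapunov inequality gives both the eigenvalue theorem
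of~\cite{dsvm} and its convergence theorem, the latter with the necessary
initialization and with an exponential rate. Condition~\eqref{eq_step} is
only sufficient, and the largest stepsize that is safe under arbitrary
switching is not determined here. It would also be useful to know whether an
equally short argument covers sampled versions of the dynamics, or networks
that are connected only over time windows.

\end{document}
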